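# From Stochastic to Best-of-Both-Worlds Guarantees in Partial Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

This study considers partial monitoring with $k$ actions and $d$ outcomes, and shows that every algorithm for i.i.d. outcomes has a best-of-both-worlds counterpart. Fix any game, a horizon $T$, and any algorithm $\pi$. We prove that a single algorithm has the following guarantee for all convex sets $\mathcal D$ of outcome distributions at once. Against an adaptive opponent confined to $\mathcal D$, its regret is at most $\mathrm{polylog}(T)$ times one plus the largest i.i.d. regret of $\pi$ on a slight enlargement of $\mathcal D$. No enlargement is needed for polytopes with polylogarithmically many vertices, which include single points (the stochastic regime) and the simplex (the adversarial regime). A similar result holds under adversarial corruptions. Both follow from a transfer theorem: any $n$ regret bounds of a general convex form that are jointly attainable for i.i.d. outcomes are jointly attainable against adversaries, up to a factor $(\log(nkT))^{O(k^3)}$. We assume neither observability, non-degeneracy, nor a unique optimal action. We also show that the factor must grow at least polynomially in $\log n$ and in $k$. The proof combines minimax duality with a combinatorial lemma on sequences with different lifetimes.

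## 1 Introduction

In partial monitoring (PM), a learner repeatedly chooses an action and sees only a signal about the outcome. A game consists of a known loss matrix $\mathcal L\in[0,1]^{k\times d}$ and a known feedback matrix $\Phi\in\Sigma^{k\times d}$. In round $t\in[T]$, an opponent selects $x_t\in[d]$ while the learner selects $A_t\in[k]$. The learner incurs the loss $\mathcal L_{A_tx_t}$ and observes only $\sigma_t=\Phi_{A_tx_t}$. Performance is measured by the (pseudo-)regret
$$R_T=\max_{b\in[k]}\mathbb E\Big[\sum_{t=1}^T(\mathcal L_{A_tx_t}-\mathcal L_{bx_t})\Big].$$

The outcomes are i.i.d. in the *stochastic* regime and may depend arbitrarily on the past in the *adversarial* regime. In both regimes, the minimax regret of a game has order $0$, $\sqrt T$, $T^{2/3}$, or $T$ (Bartók et al., 2011; Lattimore and Szepesvári, 2019a).

A best-of-both-worlds (BOBW) algorithm performs well in both regimes without being told which one it faces. Tsuchiya, Ito, and Honda (2023) gave the first such algorithms for PM. Let $\Delta_{\min}$ be the smallest positive gap. Up to logarithmic factors, their stochastic and adversarial bounds are $1/\Delta_{\min}$ and $\sqrt T$ in non-degenerate locally observable games, and $1/\Delta_{\min}^2$ and $T^{2/3}$ in globally observable games.

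The stochastic regime permits much finer guarantees than these. An algorithm can adapt to the easy regions of a hard game (Bartók et al., 2012) or to the information structure of each instance (Komiyama et al., 2015). It can also favor some instances at the expense of others. So far, each new combination of guarantees has needed its own BOBW construction. This leaves a basic question open: *which stochastic guarantees are compatible with adversarial robustness?*

**Table 1.** Scope of existing results and of this study.

| Work | Starting point | Guarantee |
|---|---|---|
| Tsuchiya et al. (2023, 2024); Tsuchiya and Ito (2024) | observability of the game | gap-dependent, minimax, and corruption bounds |
| Dann et al. (2023) | a suitably stable adversarial algorithm | gap-dependent, minimax, and corruption bounds |
| Chen and Rakhlin (2025); Liu et al. (2025) | a family of constraint sets | one worst-case bound for the family |
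| **This study** | **any algorithm in any game** | **each constraint set keeps its own i.i.d. regret** |

### 1.1 Contribution of This Study

Let $R_T(\pi,\nu)$ be the regret of an algorithm $\pi$ when the outcomes are i.i.d. with law $\nu$. For every $\pi$, we show that there is an algorithm with
$$R_T\le \mathrm{polylog}(T)\Big(1+\max_{\nu\in\mathcal D}R_T(\pi,\nu)\Big)$$
whenever the opponent's conditional outcome distributions stay in $\mathcal D$ (Theorem 7). The set $\mathcal D$ is unknown to the learner. It may be any polytope with polylogarithmically many vertices, or any convex set if the maximum is taken over a slight enlargement. Taking $\mathcal D$ to be a point preserves the regret of $\pi$ at every instance. Taking the simplex turns its worst-case i.i.d. regret into an adversarial bound.

The converse is immediate, because an i.i.d. opponent is one possible adversary. Hence, for a fixed game, targets assigned to these polytopes are achievable against adversaries, up to polylogarithmic factors, exactly when they are achievable against i.i.d. opponents.

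Theorem 8 gives the analogous statement for corruptions. It recovers the dependence on the gap and on the corruption level in Tsuchiya et al. (2023) from stochastic bounds alone. Both theorems follow from Theorem 5, which transfers $n$ bounds at once at a cost polylogarithmic in $n$ and independent of $d$. Proposition 9 gives lower bounds on this cost.

These are existence results for a known horizon. We do not claim computational efficiency. The exponent of the logarithm depends on the game, so existing algorithms remain sharper for the particular bounds they were designed for.

### 1.2 Technical Summary

By minimax duality, it suffices to play against a known prior. The learner then has a finite set of hypotheses, each of which forecasts the next outcome. The existence of $\pi$ rules out one configuration: $k$ nearly indistinguishable distributions such that every action is bad under one of them.

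Using this fact round by round charges the regret under one hypothesis to information gained about the others. Hypotheses that are refuted one after another can then each delay the learner, and the loss is linear in their number. This is useless here, since merely listing all i.i.d. instances takes $T^{\Omega(d)}$ hypotheses.

We instead apply the fact to averages over many rounds. Each hypothesis gets a budget that grows with the negative regret earned under it. Exponential weights identify the hypotheses that are close to their budgets, and the learner spreads the weighted regret equally over the actions. If the total weight doubles, then in many rounds every action was bad under some hypothesis.

These hypotheses change over time, are refuted at different times, and may have negative regret in other rounds. Our main lemma nevertheless extracts $k$ of them, together with a single weighting of earlier rounds under which all $k$ have large regret. Their averaged forecasts form the forbidden configuration.

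### 1.3 Related Work

BOBW learning began with Bubeck and Slivkins (2012). Using negative regret as a reserve is an idea from that line of work (see also Auer and Chiang, 2016). In PM, Tsuchiya et al. (2023) built on exploration by optimization (Lattimore and Szepesvári, 2020). Tsuchiya et al. (2024) and Tsuchiya and Ito (2024) improved the stochastic bounds to $O(\log T)$. Dann et al. (2023) gave a black-box reduction that starts from an adversarial algorithm. Particular combinations of guarantees continue to be studied even for bandits (Zhang, 2026).

Constrained opponents were studied by Rakhlin et al. (2011). Bilodeau et al. (2023) proposed adapting to all convex constraint sets and achieved this for prediction with expert advice. Our formulation follows theirs.

For partial feedback, Foster et al. (2022) related adversarial regret to the decision-estimation coefficient of a convexified model class. The closest works are Chen and Rakhlin (2025) and Liu et al. (2025). They treat a family of constraint sets with logarithmic dependence on its size and bound the worst case over the family. Theorem 5 gives each set its own target, which may be constant for one set and polynomial in $T$ for another.

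The reduction to a prior follows Bubeck et al. (2015) and Lattimore and Szepesvári (2019b). Lemma 3 uses a Hellinger change of measure in the style of Foster et al. (2023). Our sampling rule is a form of inverse-gap weighting (Abe and Long, 1999). The new ingredients are Lemma 4 and its use in Proposition 6.

## 2 Background

**Notation.** We assume $k,d\ge2$ and $T\ge3$. Let $\mathcal P_d$ be the probability simplex in $\mathbb R^d$, and let $[x]_\pm=\max\{\pm x,0\}$. For $g\in\mathbb R^T$ and $E\subset[T]$, we write $g(E)=\sum_{t\in E}g(t)$, and $\mathbf 1_E$ is the indicator vector of $E$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ in our results are absolute.

**Partial Monitoring.** Let $\ell_a$ be the $a$-th row of $\mathcal L$, and let $\Delta_a(\nu)=\max_b(\ell_a-\ell_b)^\top\nu$. Then
$$R_t(\pi,\nu)=\mathbb E\sum_{s\le t}\Delta_{A_s}(\nu),$$
which is nondecreasing in $t$. Let $S_a\nu$ be the law of $\Phi_{ax}$ for $x\sim\nu$. For $p\in\mathbb R_+^k$, define
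$$D(P,Q)=\sum_\sigma\big(\sqrt{P(\sigma)}-\sqrt{Q(\sigma)}\big)^2,\qquad D_p(\nu,\nu')=\sum_{a=1}^kp_a\,D(S_a\nu,S_a\nu').$$
The squared Hellinger distance $D$ is jointly convex and at most $2$.

**Intermediate Regimes.** An opponent is described by the conditional law $\nu_t$ of $x_t$ given $(A_s,x_s)_{s<t}$. Given this past, $x_t$ and $A_t$ are independent. The opponent is *confined to* $\mathcal D$ if $\nu_t\in\mathcal D$ in every round.

For corruptions (Lykouris et al., 2018), we use the model of Tsuchiya et al. (2023). An outcome $x'_t\sim\nu^*$ is drawn independently of the past, and the opponent replaces it by $x_t$ without seeing $A_t$. The corruption level is $C=\mathbb E\sum_t\|\mathcal L(e_{x_t}-e_{x'_t})\|_\infty$, where $e_x$ is a standard basis vector.

**Regret Bounds.** We transfer guarantees of the following form.

**Definition 1.** A *bound* is a pair $(B,c)$, where $B\ge1$ and $c:\mathcal P_d\to[0,\infty)$ is convex. An algorithm $\pi$ *satisfies* it if
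$$R_t(\pi,\nu)\le B+t\,c(\nu)\qquad\text{for all }t\in[T],\ \nu\in\mathcal P_d .$$
A list of bounds is *stochastically attainable* if one algorithm satisfies all of them.

For example, $c=0$ describes a minimax bound, and $c(\nu)=\lambda\,\ell_b^\top\nu$ describes a small-loss bound.

Guarantees on a convex set also fit this form. Each $\Delta_a$ is $1$-Lipschitz in $\|\cdot\|_1$, and the laws of the first $t$ actions under $\nu$ and $\nu'$ are within total variation $t\|\nu-\nu'\|_1/2$. Therefore
$$R_t(\pi,\nu)\le R_T(\pi,\nu')+2tT\|\nu-\nu'\|_1. \tag{1}$$
For every closed convex $\mathcal D$, it follows that $\pi$ satisfies the bound
$$B_{\mathcal D}=1+\max_{\nu\in\mathcal D}R_T(\pi,\nu),\qquad c_{\mathcal D}(\nu)=2T\min_{\nu'\in\mathcal D}\|\nu-\nu'\|_1 . \tag{2}$$

## 3 Learning with Forecasts

This section reduces the problem to a deterministic one. Fix bounds $(B_i,c_i)_{i\in[n]}$. A *hypothesis* is a triple $h=(i,a,b)\in[n]\times[k]\times[k]$, and we write $a(h)=a$. There are $N=nk^2$ hypotheses. Let $J$ be the smallest positive integer with
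$$2^J\ge 8JNT^2, \tag{3}$$
so that $2\le J=O(\log(nkT))$.

In round $t$ of the deterministic problem, the learner is shown an arbitrary forecast $\nu_t^h\in\mathcal P_d$ for each $h$, and a reference forecast $\bar\nu_t\in\mathcal P_d$. It then chooses $p_t\in\mathcal P_k$. For $h=(i,a,b)$, put
$$y_t^h=\frac{(\ell_a-\ell_b)^\top\nu_t^h}{B_i}\in[-1,1],\qquad c_t^h=\frac{c_i(\nu_t^h)}{B_i}.$$

**Lemma 2.** Let $\Lambda\ge1$. Suppose that a rule for choosing $p_t$ ensures, for all forecasts and all $h$, that
$$\sum_{t=1}^TD_{p_t}(\nu_t^h,\bar\nu_t)\le J\quad\Longrightarrow\quad\sum_{t=1}^Tp_{t,a(h)}\,y_t^h\le\Lambda\Big(1+\sum_{t=1}^Tc_t^h\Big). \tag{4}$$
Then some PM algorithm has $R_T\le2k\Lambda\big(B_i+\mathbb E\sum_tc_i(\nu_t)\big)$ for every $i$ and every opponent.

The next lemma is the only place where the stochastic algorithm is used.

**Lemma 3.** Suppose that the list is stochastically attainable. Take any forecasts, hypotheses $h_1,\dots,h_k$ with $a(h_a)=a$, a vector $p\in(0,1]^k$ with $\|p\|_1\le1$, and weights $w\in\mathbb R_+^T$. Then for some $a\in[k]$,
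$$p_a\sum_{t=1}^Tw(t)\,y_t^{h_a}\le\sum_{t=1}^Tw(t)\Big(2c_t^{h_a}+\frac2T+300\sum_{j=1}^kD_p(\nu_t^{h_j},\bar\nu_t)\Big). \tag{5}$$

Appendix A contains every proof not given in the main text.

## 4 The Transfer Theorem

This section constructs a rule satisfying (4) and derives the general regret bound.

### 4.1 A Common Weighting of the Rounds

The following lemma concerns $k$ families of sequences. Suppose that, in the same rounds, every family has members that are positive. Then one member of each family is positive under a common weighting of the rounds. This weighting uses no round after the end of any chosen member's interval, and its size does not depend on $T$ or on the sizes of the families.

**Lemma 4.** Let $M\ge1$, $X=8^kM$, and $g\in\mathbb R_+^T\setminus\{0\}$. Let $\mathcal B_1,\dots,\mathcal B_k$ be partitions of $[T]$ into intervals, each refining the previous one. Let $\mathcal F_1,\dots,\mathcal F_k$ be disjoint finite sets. Each $f\in\mathcal F_a$ has a weight $\mu_f\ge0$, an interval $I_f\in\mathcal B_a$, and a vector $z_f\in\mathbb R^T$ with $\|z_f\|_1\le1$. Suppose that
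$$\sum_{f\in\mathcal F_a:\ t\in I_f}\mu_f[z_f(t)]_+\ge g(t)\quad\text{for all }a,t,\qquad\quad\sum_{a=1}^k\sum_{f\in\mathcal F_a}\mu_f\le M\|g\|_1 . \tag{6}$$
Then there are $f_a\in\mathcal F_a$ for $a\in[k]$, and $w\in\mathbb R^T_+$, such that

- (a) $\langle w,z_{f_a}\rangle\ge1$ for all $a$;
- (b) $w(t)>0$ only if $g(t)>0$ and $t\le\max I_{f_a}$ for all $a$;
- (c) $\langle w,g\rangle\le X^k\|g\|_1$ and $\|w\|_\infty\le X^{5k^2}$.

### 4.2 Proposed Algorithm

We use the parameters
$$M=80kJ^{2k+2},\qquad W=(8^kM)^{5k^2},\qquad\Lambda=600kJW,\qquad\delta=\frac1{4kJT}.$$

**Budgets and Accounts.** The *budget* of hypothesis $h$ in round $t$ is
$$V_t^h=\sum_{s<t}p_{s,a(h)}[y_s^h]_-+\Lambda\Big(1+\sum_{s\le t}c_s^h\Big).$$
An *account* is a pair $\alpha=(h,\beta)$ with $\beta\in\{2^j\Lambda:0\le j<J\}$. It is *active* in round $t$ if
$$V_t^h<2\beta\qquad\text{and}\qquad\sum_{s<t}D_{p_s}(\nu_s^h,\bar\nu_s)\le J .$$
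Both conditions can be checked before $p_t$ is chosen. The active rounds of an account form an initial segment of $[T]$.

**Algorithm 1** (rule for learning with forecasts). Set $q_0(\alpha)=1$ for all $NJ$ accounts. For $t=1,\dots,T$:

1. For each action $a$, compute
$$r_{t,a}=\frac1{NJ}\sum_{\substack{\alpha=(h,\beta)\text{ active}\\ a(h)=a}}q_{t-1}(\alpha)\frac{[y_t^h]_+}{\beta}.$$
2. Choose $p_{t,a}$ proportional to $1/(r_{t,a}+\delta)$.
3. For each active $\alpha=(h,\beta)$, set $q_t(\alpha)=q_{t-1}(\alpha)\exp\big(Jp_{t,a(h)}[y_t^h]_+/\beta\big)$. Leave the other weights unchanged.

### 4.3 Regret Analysis

**Theorem 5.** Consider any PM game and any stochastically attainable list $(B_i,c_i)_{i\in[n]}$. There is an algorithm such that, against every opponent,
$$R_T\le\kappa\min_{i\in[n]}\Big\{B_i+\mathbb E\sum_{t=1}^Tc_i(\nu_t)\Big\},\qquad\kappa=2k\Lambda=(\log(nkT))^{O(k^3)}.$$

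The factor $\kappa$ does not depend on $d$, on the feedback matrix, or on the bounds themselves. By Lemma 2, the theorem follows from the next proposition.

**Proposition 6.** If the list is stochastically attainable, then Algorithm 1 satisfies (4).

**Proof.** Define the potential $Z_t=(NJ)^{-1}\sum_\alpha q_t(\alpha)$, so that $Z_0=1$. If $Z_t\le2$, then each weight is at most $2NJ\le e^J$. Thus, for every account $\alpha=(h,\beta)$,
$$Z_t\le2\quad\Longrightarrow\quad\sum_{s\le t:\ \alpha\text{ active in round }s}p_{s,a(h)}[y_s^h]_+\le\beta. \tag{7}$$

**[Reducing to a bound on the potential]** Suppose that $Z_T\le2$, and let $h$ satisfy the premise of (4). We claim that $U=\sum_tp_{t,a(h)}[y_t^h]_+$ is at most $V_T^h$. This is clear if $V_T^h\ge T$. Otherwise some account $(h,\beta)$ has $\beta\le V_T^h<2\beta$. It is active in all rounds, so (7) gives $U\le\beta\le V^h_T$. Subtracting the negative parts yields (4).

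It remains to prove $Z_T\le2$. Suppose otherwise, and let $T_0$ be the first round with $Z_{T_0}>2$.

**[Showing that every action contributes]** Let $\gamma_t=\min_ap_{t,a}r_{t,a}$. The product $p_{t,a}(r_{t,a}+\delta)$ does not depend on $a$, so $p_{t,a}r_{t,a}\le\gamma_t+\delta$ for all $a$. The exponents in step 3 lie in $[0,1]$, where $e^x-1\le2x$. Hence
$$Z_t-Z_{t-1}\le2J\sum_ap_{t,a}r_{t,a}\le2kJ(\gamma_t+\delta).$$
Summing over $t\le T_0$ gives
$$\sum_{t\le T_0}\gamma_t\ge\frac1{2kJ}-T\delta=\frac1{4kJ}. \tag{8}$$
For $t\le T_0$ we also have $r_{t,a}\le2/\Lambda\le1$. By (3), it follows that $2^{-J}\le\delta/(2k)\le p_{t,a}<1$.

**[Bounding each account]** Let $\tau_\alpha$ be the last round in $[T_0]$ in which $\alpha=(h,\beta)$ is active, or $0$ if there is none. Apply (7) at time $T_0-1$ and the activity conditions at time $\tau_\alpha$, and bound the last round separately. This gives
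$$\sum_{t\le\tau_\alpha}p_{t,a(h)}|y_t^h|\le3\beta+2\le5\beta,\qquad\sum_{t\le\tau_\alpha}c_t^h\le\frac{2\beta}\Lambda,\qquad\sum_{t\le\tau_\alpha}D_{p_t}(\nu_t^h,\bar\nu_t)\le J+2. \tag{9}$$
Put $\mu_\alpha=q_{T_0-1}(\alpha)/(NJ)$, so that $\sum_\alpha\mu_\alpha\le2$. The weights never decrease. Therefore, for all $t\le T_0$ and all $a$,
$$\gamma_t\le\sum_{\alpha=(h,\beta):\ a(h)=a,\ \tau_\alpha\ge t}\mu_\alpha\frac{p_{t,a}[y_t^h]_+}\beta. \tag{10}$$

**[Grouping the rounds]** The binary expansion of $\tau_\alpha$ splits $[\tau_\alpha]$ into intervals $I_{\alpha,l}$ of the form $\{u2^l+1,\dots,(u+1)2^l\}$. There is at most one for each level $0\le l<J$. For each $t\le T_0$ and each $a$, choose a level $l_{t,a}$ such that the accounts with $t\in I_{\alpha,l_{t,a}}$ contribute at least $\gamma_t/J$ to (10). Let $\hat p_{t,a}$ be $p_{t,a}$ rounded down to a power of two.

The tuple $(l_{t,a},\hat p_{t,a})_{a\in[k]}$ takes at most $J^{2k}$ values. By (8), it equals some fixed $(l_a,p_a)_{a\in[k]}$ on a set $E\subset[T_0]$ with
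$$\sum_{t\in E}\gamma_t\ge\frac1{4kJ^{2k+1}}.$$

Let $\mathcal B_a$ partition $[T]$ into consecutive intervals of length $2^{l_a}$, the last possibly shorter. Let $\mathcal F_a$ consist of the accounts $\alpha=(h,\beta)$ with $a(h)=a$ that have an interval of level $l_a$. For these accounts, set $I_\alpha=I_{\alpha,l_a}$ and
$$z_\alpha(t)=\frac{p_a\,y_t^h}{5\beta}\,\mathbf 1[t\in E,\ t\le\tau_\alpha],\qquad g(t)=\frac{\gamma_t}{10J}\,\mathbf 1[t\in E].$$
On $E$ we have $p_a\le p_{t,a}\le2p_a$. Hence (9) gives $\|z_\alpha\|_1\le1$, and the choice of levels gives the first condition in (6). The second condition holds because $M\|g\|_1\ge2$.

**[Deriving a contradiction]** Order the families by decreasing $l_a$ and apply Lemma 4. We obtain accounts $(h_a,\beta_a)$ and a vector $w$ with $\|w\|_\infty\le W$. This vector is supported on rounds of $E$ in which all $k$ accounts are active, and
$$p_a\sum_tw(t)\,y_t^{h_a}\ge5\beta_a\qquad\text{for every }a.$$
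On $E$ we have $D_p\le D_{p_t}$. Lemma 3 and (9) therefore give, for some $a$,
$$5\beta_a\le W\Big(\frac{4\beta_a}\Lambda+2+300k(J+2)\Big)\le\beta_a+\Lambda+\Lambda\le3\beta_a .$$
This is impossible, so $Z_T\le2$. ∎

## 5 Best-of-Both-Worlds Guarantees

This section applies Theorem 5 to an arbitrary algorithm. Because $\kappa$ is polylogarithmic in $n$, we can afford to list a fine grid of instances or of constraint sets.

### 5.1 Regret Analysis for Confined Opponents

For a closed convex $\mathcal D\subset\mathcal P_d$ and $\varepsilon\in(0,1]$, define
$$\mathcal D^\varepsilon=\big(\mathcal D+\varepsilon(\mathcal D-\mathcal D)\big)\cap\mathcal P_d.$$
This enlargement is proportional to the width of $\mathcal D$ in each direction. In particular, it leaves single points unchanged.

**Theorem 7.** Consider any PM game, any algorithm $\pi$, and any integer $v\ge1$. There is one algorithm with the following guarantees, where $\kappa'=(vd\log(kT))^{O(k^3)}$.

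(i) If the opponent is confined to a set $\mathcal D$ that is the convex hull of at most $v$ distributions, then
$$R_T\le\kappa'\Big(1+\max_{\nu\in\mathcal D}R_T(\pi,\nu)\Big).$$

(ii) If $v\ge(24d/\varepsilon)^d$ and the opponent is confined to any closed convex set $\mathcal D$, then the same bound holds with the maximum taken over $\mathcal D^\varepsilon$.

With $\varepsilon=1/\log T$ and $v=\lceil(24d/\varepsilon)^d\rceil$, the factor is polylogarithmic in $T$ for each fixed game. We do not know whether the enlargement in (ii) can be removed.

**Proof.** Consider the points of $\mathcal P_d$ whose coordinates are multiples of $1/(dT^2)$. Every distribution is within $\ell_1$-distance $T^{-2}$ of such a point. For each convex hull $P$ of at most $v$ grid points, list the bound $(B_P,c_P)$ from (2). The algorithm $\pi$ satisfies all of them, and $n\le(dT^2+1)^{dv}$. Take the algorithm of Theorem 5.

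For (i), round the vertices of $\mathcal D$ to obtain a listed $P$ within Hausdorff distance $T^{-2}$ of $\mathcal D$. Then $B_P\le3+\max_{\mathcal D}R_T(\pi,\cdot)$ by (1), and $\sum_tc_P(\nu_t)\le2$. This proves (i).

For (ii), it suffices to find a polytope with at most $v$ vertices between $\mathcal D$ and $\mathcal D^\varepsilon$. We may assume that $\mathcal D$ is not a point. From the symmetric convex set $K=\mathcal D-\mathcal D$, choose a basis of its span with the largest absolute determinant. By Cramer's rule, all points of $K$ have coordinates in $[-1,1]$ in this basis. By convexity, $K$ contains all vectors of its span with coordinates in $[-1/d,1/d]$.

In these coordinates, cover $\mathcal D$ within its affine hull by at most $(3d/\varepsilon)^d$ cubes of side $\varepsilon/d$, each meeting $\mathcal D$. Each cube lies in $\mathcal D+\varepsilon K$. Its intersection with $\mathcal P_d$ is defined by at most $3d$ inequalities, so it has at most $8^d$ vertices. The convex hull of these intersections is the required polytope. ∎

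### 5.2 Regret Analysis for Corrupted Outcomes

**Theorem 8.** For every PM game and every algorithm $\pi$, there is one algorithm with the following guarantee. Let $\nu^*\in\mathcal P_d$, and let $\phi:[0,\infty)\to[1,\infty)$ be any nondecreasing concave function such that
$$R_t(\pi,\nu)\le\phi\big(t\|\mathcal L(\nu-\nu^*)\|_\infty\big)\qquad\text{for all }t\in[T],\ \nu\in\mathcal P_d .$$
If outcomes from $\nu^*$ are corrupted at level $C$, then
$$R_T\le(k\log T)^{O(k^3)}\,\phi(C+1).$$
The algorithm does not depend on $\nu^*$, $\phi$, or $C$.

As an example, let $K\ge1$ and $\theta\in(0,1)$, and suppose that
$$R_t(\pi,\nu)\le K\min\big\{t^\theta,\ \Delta_{\min}(\nu)^{-\theta/(1-\theta)}\big\},$$
where $\Delta_{\min}(\nu)$ is the gap between the two best actions. Write $\Delta=\Delta_{\min}(\nu^*)>0$ and $x=t\|\mathcal L(\nu-\nu^*)\|_\infty$. Then either $\Delta_{\min}(\nu)\ge\Delta/2$ or $t\le4x/\Delta$. We may therefore take
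$$\phi(x)=K\big((2/\Delta)^{\theta/(1-\theta)}+(4x/\Delta)^\theta\big).$$
The cases $\theta=1/2$ and $\theta=2/3$ give the rates $1/\Delta+\sqrt{C/\Delta}$ and $1/\Delta^2+(C/\Delta)^{2/3}$ of Tsuchiya et al. (2023).

By concatenating the two lists of bounds, one algorithm attains Theorems 7 and 8 together, with the factor determined by the combined list.

### 5.3 Lower Bounds on the Factor

**Proposition 9.** In each of the following cases, there are a game and $n$ closed convex sets with two properties. Some algorithm has i.i.d. regret at most $R^{\rm sto}$ on all of the sets. Every algorithm has regret at least $R^{\rm adv}$ against some opponent confined to one of them.

(i) For any integer $m\ge4$: $k=2$, $n=2^m$, $T=m^2$, $R^{\rm sto}=O(m\log m)$, and $R^{\rm adv}=\Omega(m^{3/2})$.

(ii) For any $k\ge3$: $n=k$, $T=k(k-1)$, $R^{\rm sto}=1+\log T$, and $R^{\rm adv}=(k-1)/2$.

In view of (2), the factor in Theorem 5 must be $\Omega(\sqrt{\log n}/\log\log n)$ even with two actions. It must be $\Omega(k/\log k)$ even when $n$ and $T$ are polynomial in $k$. Whether a factor polynomial in $k$ and $\log(nT)$ suffices remains open.

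## Appendix A. Omitted Proofs

### A.1 Proof of Lemma 2

For $h=(i,a,b)$, an algorithm $\pi'$, and an opponent $O$, define
$$F(\pi';h,O)=\frac1{B_i}\,\mathbb E\sum_{t=1}^T\Big(\mathbf 1[A_t=a](\mathcal L_{ax_t}-\mathcal L_{bx_t})-\Lambda c_i(\nu_t)\Big).$$
It suffices to find $\pi'$ with $F(\pi';h,O)\le\Lambda+1$ for all $(h,O)$. Summing over $a$ then gives the lemma.

An algorithm is a mixture of finitely many deterministic policies, and $F$ is linear in this mixture. By compactness, it suffices to satisfy any finite set of these constraints. By von Neumann's minimax theorem, it then suffices to satisfy their average under any finitely supported prior on $(h,O)$.

Fix such a prior, and let $h^*$ be the random hypothesis. Let $\bar\nu_t$ be the conditional law of $x_t$ given the learner's history $(A_s,\sigma_s)_{s<t}$. Let $\nu_t^h$ be its conditional law given this history and $h^*=h$, defined arbitrarily if that event has probability zero. These laws do not depend on the learner's policy, whose probabilities cancel in Bayes' rule. The learner feeds them to the rule and samples $A_t\sim p_t$.

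By conditioning, and by Jensen's inequality for $c_i$, the prior average of $F$ is at most
$$\mathbb E\sum_{t=1}^T\big(p_{t,a(h^*)}\,y_t^{h^*}-\Lambda c_t^{h^*}\big). \tag{11}$$

Put $Y=\sum_tD_{p_t}(\nu_t^{h^*},\bar\nu_t)$ and
$$\xi_t=\sqrt{\frac{(S_{A_t}\bar\nu_t)(\sigma_t)}{(S_{A_t}\nu_t^{h^*})(\sigma_t)}}.$$
Given the history and $h^*$, the mean of $\xi_t$ is $1-D_{p_t}(\nu_t^{h^*},\bar\nu_t)/2$. Hence $\mathbb E[e^{Y/2}\prod_t\xi_t\mid h^*]\le1$.

On the event $h^*=h$, the final posterior probability of $h$ equals $\Pr(h^*=h)\prod_t\xi_t^{-2}$. It is at most one, so $\prod_t\xi_t\ge\sqrt{\Pr(h^*=h)}$. Therefore
$$\mathbb E\,e^{Y/2}\le\sum_h\sqrt{\Pr(h^*=h)}\le\sqrt N .$$
Markov's inequality and (3) give $\Pr(Y>J)\le1/T$.

The sum in (11) is at most $\Lambda$ when $Y\le J$, by (4), and it is always at most $T$. Its expectation is thus at most $\Lambda+1$. ∎

### A.2 Proof of Lemma 3

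The claim is trivial for $w=0$ and is homogeneous in $w$, so assume $\|w\|_1=1$. Define
$$\nu^j=\sum_tw(t)\nu_t^{h_j},\qquad\bar\nu=\sum_tw(t)\bar\nu_t,\qquad\omega_a=\sum_{j=1}^kD(S_a\nu^j,S_a\bar\nu).$$
Let $\pi$ satisfy all the bounds, and run it against i.i.d. outcomes from $\bar\nu$. Probabilities and expectations below refer to this run.

**[Stopping before the distributions separate]** Put
$$X_{j,s}=\prod_{u\le s}\sqrt{\frac{(S_{A_u}\nu^j)(\sigma_u)}{(S_{A_u}\bar\nu)(\sigma_u)}},\qquad Q_s=\sum_{j=1}^k(X_{j,s}-1)^2 .$$
Let $\tau$ be the first $s\le T$ with $Q_s>1/25$, or $\infty$ if there is none. On $\{\tau\ge s\}$, every $X_{j,s-1}$ lies in $[4/5,6/5]$.

Given the history and $A_s=a$, the new factor in $X_{j,s}$ has mean $1-D(S_a\nu^j,S_a\bar\nu)/2$ and second moment at most $1$. So the conditional expected increase of $(X_{j,s}-1)^2$ is at most $X_{j,s-1}D(S_a\nu^j,S_a\bar\nu)$. On $\{\tau\ge s\}$, the conditional expected increase of $Q_s$ is therefore at most $6\omega_{A_s}/5$.

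Let $t_1$ be the first $s\le T$ with $\Pr(\tau\le s)\ge1/5$, or $T$ if there is none. Set $n_a=\sum_{s\le t_1}\Pr(A_s=a,\ \tau\ge s)$. Then $\sum_an_a\ge4t_1/5$. If $t_1<T$, then
$$\frac1{125}\le\mathbb E\,Q_{t_1\wedge\tau}\le\frac65\sum_an_a\omega_a .$$
In either case,
$$1\le\frac{t_1}T+150\sum_an_a\omega_a. \tag{12}$$
Since $X_{j,s-1}^2$ is the likelihood ratio and gaps are nonnegative, a change of measure gives
$$R_{t_1}(\pi,\nu^j)\ge\frac{16}{25}\sum_an_a\Delta_a(\nu^j)\qquad\text{for every }j. \tag{13}$$

**[Choosing the action]** Choose $a$ to maximize $n_a/p_a$, and call the maximum $\theta$. Since $\|p\|_1\le1$, we have $\theta\ge4t_1/5$. Dividing (12) by $\theta$ gives
$$\frac1\theta\le\frac5{4T}+150\langle p,\omega\rangle.$$
Write $h_a=(i,a,b)$. By (13) and Definition 1,
$$\frac{p_a\Delta_a(\nu^a)}{B_i}\le\frac{25}{16\,\theta}\Big(1+\frac{t_1c_i(\nu^a)}{B_i}\Big)\le\frac{2c_i(\nu^a)}{B_i}+\frac2T+300\sum_{j=1}^kD_p(\nu^j,\bar\nu).$$
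The left side is at least the left side of (5). The right side is at most the right side of (5), by convexity of $c_i$ and joint convexity of $D_p$. ∎

### A.3 Proof of Lemma 4

We use induction on $k$. For $k=0$, take $w=0$. For $k\ge1$, we will apply the lemma to the families $\mathcal F_2,\dots,\mathcal F_k$ with $6M$ in place of $M$. Since $8^{k-1}\cdot6M\le X$, the constants in (c) for that application are at most $X^{k-1}$ and $W'=X^{5(k-1)^2}$. We will also use
$$X\ge8kM\ge8,\qquad X^{k+4}W'\le X^{5k^2}.$$

**[Restricting to one interval]** Every $I_f$ lies in exactly one interval of $\mathcal B_1$. By (6), some $I\in\mathcal B_1$ with $g(I)>0$ has the property that the members with $I_f\subset I$ have total weight at most $Mg(I)$. Discard all other members, set $g$ to zero outside $I$, and divide $g$ and the weights by $g(I)$.

A solution of this reduced instance solves the original one. So we may assume that $\|g\|_1=1$, that the total weight is at most $M$, and that $I_f=I$ for all $f\in\mathcal F_1$.

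Let $\zeta(t)=\sum_f\mu_f|z_f(t)|$, summed over all families, and let
$$G=\{t:\ g(t)>0,\ \zeta(t)\le2Mg(t)\}.$$
Since $\|\zeta\|_1\le M$, we have $g(G)\ge1/2$. For $f\in\mathcal F_1$, let
$$P_f=\{t\in G:\ z_f(t)\ge g(t)/(2M)\}.$$
For $t\in G$, the members with $t\notin P_f$ contribute at most $g(t)/2$ to the first sum in (6). Hence
$$\sum_{f\in\mathcal F_1:\ t\in P_f}\mu_fz_f(t)\ge\frac{g(t)}2\qquad\text{for }t\in G. \tag{14}$$

For a set $P$ with $g(P)>0$, let $P^-$ and $P^+$ be its lower and upper parts at a median of $g$ on $P$, with the median included in both. Each has $g$-mass at least $g(P)/2$, and $\max P^-\le\min P^+$. Finally, set $\rho=1/(80kX^k)$.

**[Case 1: some $f_1\in\mathcal F_1$ has $g(P_{f_1})\ge\rho$]** Write $P=P_{f_1}$ and $r=g(P)$. For each member $f$ of the other families, set
$$s_f=r+\sum_{t\in P}|z_f(t)|,\qquad\tilde z_f=\frac{z_f\mathbf 1_P}{s_f},\qquad\tilde\mu_f=s_f\mu_f,$$
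and let $\tilde g=g\mathbf 1_{P^+}$. Then $\|\tilde z_f\|_1\le1$, and the first condition in (6) is preserved. The new total weight is at most
$$Mr+\zeta(P)\le3Mr\le6M\|\tilde g\|_1 .$$
By induction, there are $f_2,\dots,f_k$ and $\tilde w$, supported on $P^+$, with
$$\langle\tilde w,z_{f_a}\rangle\ge s_{f_a},\qquad\langle\tilde w,g\rangle\le X^{k-1}r,\qquad\|\tilde w\|_\infty\le W'.$$

Take $w=(4M/r)(\tilde w+\mathbf 1_{P^-})$. For $a\ge2$, the definition of $s_{f_a}$ gives $\langle w,z_{f_a}\rangle\ge4M\ge1$. On $P$ we have $z_{f_1}\ge g/(2M)$, so
$$\langle w,z_{f_1}\rangle\ge\frac{4M}r\cdot\frac{g(P^-)}{2M}\ge1 .$$
This proves (a). For (c),
$$\langle w,g\rangle\le4M(X^{k-1}+1)\le X^k,\qquad\|w\|_\infty\le\frac{8MW'}\rho=640kMX^kW'\le X^{k+4}W'.$$

**[Case 2: every $f\in\mathcal F_1$ has $g(P_f)<\rho$]** Since $g(G^+)\ge1/4$, the induction hypothesis applies to the other families, unchanged, with $\tilde g=g\mathbf 1_{G^+}$. It gives $f_2,\dots,f_k$ and $\tilde w$, supported on $G^+$, with
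$$\langle\tilde w,z_{f_a}\rangle\ge1,\qquad\langle\tilde w,g\rangle\le X^{k-1},\qquad\|\tilde w\|_\infty\le W'.$$
Define
$$G'=\Big\{t\in G^-:\ \sum_{a\ge2}|z_{f_a}(t)|\le8k\,g(t)\Big\}.$$
Each $z_{f_a}$ has $\ell_1$-norm at most one, so $g(G')\ge1/4-1/8=1/8$.

For $f\in\mathcal F_1$, let $w_f=2\tilde w+10X^k\,\mathbf 1_{P_f\cap G'}$. For every such $f$ and every $a\ge2$,
$$\langle w_f,z_{f_a}\rangle\ge2-10X^k\cdot8k\rho=1 .$$
By (14) and the bound $\zeta\le2Mg$ on $G$,
$$\sum_{f\in\mathcal F_1}\mu_f\langle w_f,z_f\rangle\ge5X^kg(G')-2\langle\tilde w,\zeta\rangle\ge\tfrac58X^k-4MX^{k-1}\ge M .$$
The total weight is at most $M$, so some $f_1\in\mathcal F_1$ has $\langle w_{f_1},z_{f_1}\rangle\ge1$. Taking $w=w_{f_1}$ proves (a). For (c),
$$\langle w,g\rangle\le2X^{k-1}+10X^k\rho\le X^k,\qquad\|w\|_\infty\le2W'+10X^k\le X^{k+4}W'.$$

**[Checking the support]** In both cases $w$ is supported on $G\subset I=I_{f_1}$, where $g$ is positive. For $a\ge2$, the induction hypothesis shows that $\tilde w$ is nonzero and is supported on rounds at most $\max I_{f_a}$. Its support lies in the upper part ($P^+$ or $G^+$), while all added rounds lie in the corresponding lower part. So the added rounds are also at most $\max I_{f_a}$. This proves (b). ∎

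### A.4 Proof of Theorem 8

Consider the bounds $(B,\ \nu\mapsto\lambda\|\mathcal L\nu-z\|_\infty)$, where $z\in\{0,1/T,\dots,1\}^k$, and where $B\in[1,4T]$ and $\lambda\in[1/(2T),2T]$ are powers of two. List those that $\pi$ satisfies. The list is nonempty, since it contains all of those with $B\ge T$, and $\log n=O(k\log T)$. Take the algorithm of Theorem 5.

Put $F=\phi(C+1)$ and $\lambda_0=F/(C+1)$. If $F>T$, the claim is trivial. Otherwise $\lambda_0\in[1/(2T),F]$, because $C\le T$. Concavity and monotonicity give $\phi(x)\le F+\lambda_0x$ for all $x\ge0$.

Choose a grid point $z$ with $\|z-\mathcal L\nu^*\|_\infty\le1/T$. Then
$$R_t(\pi,\nu)\le2F+\lambda_0t\,\|\mathcal L\nu-z\|_\infty .$$
Rounding up shows that the list contains a bound with this $z$, with $B\le4F$ and $\lambda\le2\lambda_0$.

Since $x'_t$ is independent of the past, $\mathcal L(\nu_t-\nu^*)$ is the conditional mean of $\mathcal L(e_{x_t}-e_{x'_t})$. Jensen's inequality gives $\mathbb E\sum_t\|\mathcal L\nu_t-z\|_\infty\le C+1$. Theorem 5 now yields $R_T\le6\kappa F$. ∎

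### A.5 Proof of Proposition 9

**[Part (i): the game]** The actions are $\pm1$. One outcome is neutral: it has its own symbol and loss $1/2$ for both actions. The other outcomes are tuples $(s_1,\dots,s_j,z)$ with $j\in[m]$, $s_1,\dots,s_j\in\{\pm1\}$, and $z\in\{0,1\}$. On such an outcome, action $a$ has loss $\mathbf 1[a\ne s_j]$, and both actions observe $(s_1,\dots,s_{j-1},zs_j)$. We call $j$ the index and $s_j$ the sign of the outcome. The neutral outcome has sign $0$.

For $s\in\{\pm1\}^m$, let $\nu_{s,j}$ use the first $j$ entries of $s$ and draw $z\sim\mathrm{Bernoulli}(1/m)$. Let $\mathcal D_s$ be the convex hull of $\nu_{s,1},\dots,\nu_{s,m}$ and the neutral point mass.

**[Part (i): stochastic regret]** Let $\nu\in\mathcal D_s$ have mean sign $\theta$, so that the gap is $|\theta|$. The algorithm adds up the past signs that the feedback has determined, and plays the sign of this sum.

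An undetermined sign must have the largest index seen so far, and no outcome of that index can have had $z=1$. By a union bound over the indices, with probability at least $1-1/T$, at most $\lceil m\log(mT)\rceil$ signs are undetermined at any time. By Hoeffding's inequality, with probability at least $1-1/T$, the sum of the first $t$ signs is within $\sqrt{2T\log(2T^2)}$ of $t\theta$ for all $t$.

On these events, the wrong action is played in round $t+1$ only if $t|\theta|=O(m\log m)$. The regret is therefore $O(m\log m)$.

**[Part (i): adversarial regret]** Draw $s$ uniformly. In phase $j$, the opponent uses $\nu_{s,j}$ until the first outcome with $z=1$. After phase $m$, it plays the neutral outcome. The current sign is independent of the learner's history, so the learner's expected loss, averaged over $s$, is $T/2$.

Let $l_j$ be the expected number of rounds of phase $j$ within the horizon. It does not depend on $s$. By Khintchine's inequality, the average regret is
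$$\tfrac12\,\mathbb E\Big|\sum_js_jl_j\Big|=\Omega(\|l\|_2).$$
For $j\le m/4$, Markov's inequality shows that the earlier phases take at most $T/2$ rounds with probability at least $1/2$. Independently, phase $j$ lasts at least $m/2$ rounds with probability at least $1/2$. Thus $l_j\ge m/8$ for these $j$, and the regret is $\Omega(m^{3/2})$ for some $s$.

**[Part (ii)]** We use apple tasting with thresholds, following Helmbold et al. (2000). Outcomes are pairs $(x,y)\in[k-1]\times\{0,1\}$. Action $a$ accepts if $x\ge a$, and its loss is $|\mathbf 1[x\ge a]-y|$. The learner always observes $x$, and observes $y$ only if it accepts. For $\theta\in[k]$, let $\mathcal D_\theta$ consist of the distributions supported on $y=\mathbf 1[x\ge\theta]$. Action $\theta$ has zero loss on this set.

In the stochastic regime, play one plus the largest $x$ observed with $y=0$, starting from action $1$. A loss occurs only at a strict record among the outcomes with $x<\theta$. This has probability at most $1/t$ in round $t$, so the regret is at most $1+\log T$.

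The adversary presents $x=1,\dots,k-1$ in order, each for a block of $k$ rounds. Under $\theta=k$, every acceptance costs one. If the regret under $\theta=k$ is below $(k-1)/2$, then in some block $j$ the learner accepts nothing with probability at least $1/2$. Under $\theta=j$, the feedback through block $j$ is the same until the first acceptance in that block. The regret under $\theta=j$ is therefore at least $k/2$. ∎
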